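# Nonlinear handicap reduction for linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** E.-Nagy and Végh solve a linear complementarity problem (LCP) with a sufficient matrix $M$ in time polynomial in the input size $L$ and linear in $\hat\kappa^\star(M)$, the handicap number optimized over diagonal rescalings. Ma, Végh and Vladu improved the dependence to $\sqrt{1+\hat\kappa^\star(M)}$. We replace diagonal rescalings by a much larger family, in which each product $|x_i(Mx)_i|$ may be exchanged for any monotone homogeneous function of its two factors. The resulting *gauge handicap* $\hat\kappa^\diamond(M)$ never exceeds $\hat\kappa^\star(M)$, and it can be constant when $\hat\kappa^\star(M)=2^{\Omega(L)}$. It is finite exactly for column sufficient matrices, and is then at most $2^{O(L)}$.

Our main result is a deterministic LCP algorithm with running time $\mathrm{poly}(L)\sqrt{1+\hat\kappa^\diamond(M)}$. It is not given the rescaling functions. It follows a piecewise linear homotopy and learns from failed steps in which order to shrink the linear pieces. The algorithm also tolerates $k$ exceptional coordinates per vector, at the cost of a factor $(k+1)^{2k}$.

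## 1 Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem asks for $x,s\in\mathbb R^n$ with
$$s=Mx+q,\qquad x^\top s=0,\qquad x,s\ge 0. \tag{LCP}$$
It is NP-complete in general [2], and polynomially solvable when $M$ is positive semidefinite. Sufficient matrices lie between these cases, and no polynomial algorithm is known for them. Throughout, $L$ denotes the encoding length of the rational input.

**The handicap number.** Let $\mathcal I^+(x)$ and $\mathcal I^-(x)$ be the sets of indices where $x_i(Mx)_i$ is positive and negative, respectively. The matrix is *column sufficient* if $\mathcal I^+(x)=\emptyset$ implies $\mathcal I^-(x)=\emptyset$. It is *sufficient* if both $M$ and $M^\top$ are column sufficient. The *handicap number* $\hat\kappa(M)$ is the infimum of the $\kappa\ge0$ such that
$$\sum_{j\in\mathcal I^-(x)}|x_j(Mx)_j|\le(1+4\kappa)\sum_{i\in\mathcal I^+(x)}|x_i(Mx)_i|\qquad\forall x\in\mathbb R^n. \tag{1}$$
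The class $\mathcal P_*$ of matrices with finite handicap equals the class of sufficient matrices [9, 18]. Kojima, Megiddo, Noma and Yoshise [13] solve (LCP) in time $\mathrm{poly}(L)(1+\hat\kappa(M))$.

**Linear rescalings.** E.-Nagy and Végh [7] introduced the *optimized handicap number* $\hat\kappa^\star(M)=\inf_D\hat\kappa(DM)$, where $D$ ranges over positive diagonal matrices. By searching for $D$ with the ellipsoid method, they obtain running time $\mathrm{poly}(L)(1+\hat\kappa^\star(M))$. They also prove $\hat\kappa(M)\le2^{O(nL)}$ for sufficient $M$.

Ma, Végh and Vladu [14] then gave an interior point method with square root dependence on $\hat\kappa(M)$. As they note, combining it with [7] gives time $\mathrm{poly}(L)\sqrt{1+\hat\kappa^\star(M)}$. To our knowledge, this is the best handicap dependence in the literature.

**Nonlinear rescalings.** A diagonal rescaling measures the pair $(a,b)=(|x_i|,|(Mx)_i|)$ in (1) by $d_iab$. We allow other measures.

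**Definition 1.1.** A *gauge* is a function $\psi:\mathbb R^2_{>0}\to\mathbb R_{>0}$ that is nondecreasing in each argument and satisfies $\psi(ta,tb)=t^2\psi(a,b)$ for $t>0$. Given gauges $\psi_1,\dots,\psi_n$, write $\Psi_i(x)=\psi_i(|x_i|,|(Mx)_i|)$. The *gauge handicap* $\hat\kappa^\diamond(M)$ is the infimum of the $\kappa\ge0$ for which there are gauges with
$$\sum_{j\in\mathcal I^-(x)}\Psi_j(x)\le(1+4\kappa)\sum_{i\in\mathcal I^+(x)}\Psi_i(x)\qquad\forall x\in\mathbb R^n. \tag{2}$$

The choice $\psi_i=d_iab$ shows that $\hat\kappa^\diamond(M)\le\hat\kappa^\star(M)$. Other gauges include $a^2$, $b^2$, $\min\{a,b\}^2$ and $\max\{a,b\}^2$. These do not come from a rescaled matrix to which an existing algorithm could be applied.

### 1.1 Our contributions

We first determine when the new parameter is finite. Let $\chi(M)$ be the circuit imbalance of the subspace $\{(x,Mx):x\in\mathbb R^n\}$, defined in Section 2.

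**Theorem 1.2.** *The gauge handicap $\hat\kappa^\diamond(M)$ is finite if and only if $M$ is column sufficient. In that case $\hat\kappa^\diamond(M)\le n^2\chi(M)^2/16$, which is $2^{O(L)}$ for rational $M$.*

Our main result strengthens the algorithmic theorem of [7] and its improvement in [14].

**Theorem 1.3.** *There is a deterministic algorithm that, given $M\in\mathbb Q^{n\times n}$ and $q\in\mathbb Q^n$, always terminates, takes time at most*
$$\mathrm{poly}(L)\cdot\sqrt{1+\hat\kappa^\diamond(M)},$$
*and returns one of the following:*

1. *a solution to (LCP);*
2. *a certificate of infeasibility, namely $z\ge0$ with $M^\top z\le0$ and $q^\top z<0$;*
3. *the correct conclusion that $M\notin\mathcal P_*$.*

*If $M$ is column sufficient and (LCP) has a solution, the algorithm returns a solution.*

The theorem thus covers all column sufficient matrices, including those with $\hat\kappa^\star(M)=\infty$. For example, if $M$ is integral and column sufficient, with all minors at most $\Delta\ge1$ in absolute value, then (LCP) is solved in time $\mathrm{poly}(L)\Delta$.

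The gain can be exponential even for $\mathcal P$-matrices, that is, matrices with positive principal minors.

**Proposition 1.4.** *Let $\|P\|_\infty<1$ and $\|Q\|_\infty\le1/2$. Then $M=(I-P)(I-Q)^{-1}$ is a $\mathcal P$-matrix with $1+4\hat\kappa^\diamond(M)\le9n$. For every $n\ge4$ and $\gamma\in(0,1)$, there are such $P,Q$ with entries in $\{0,\frac12,\gamma\}$ and*
$$1+4\hat\kappa^\star(M)\ge\frac1{28(1-\gamma)}.$$

For $\gamma=1-2^{-b}$ with $b\ge n^2$, the matrix constructed has encoding length $\Theta(b)$. The bounds of [7, 14] are then exponential in $b$, while ours is polynomial.

We now outline the algorithm. Each complementarity condition is replaced by a decreasing polygonal curve, built from segments with fixed, geometrically spaced slopes. The segments are shrunk one at a time. Shrinking a segment in coordinate $i$ changes the solution by a vector whose only possible positive product is at $i$. The key fact (Lemma 5.2) is that *each factor* of this product is bounded by the change in the segment. This lets us apply an arbitrary gauge.

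A step is easy to compute unless another coordinate runs through an entire segment. If that happens in a short step, then (2) shows that two segments were shrunk in the wrong order. We give the current one a higher priority and restart. Only an ordering of polynomially many events has to be learned, so polynomially many restarts suffice.

Using the failure of a solver to learn a rescaling is the idea of [7], which builds on [11]. Using Rump's theorem [16] to obtain local convergence independent of the handicap is the idea of [14]. Smoothing the complementarity condition is classical; see e.g. [1]. Our priority updates resemble the lifting of progress measures [12].

The proof needs less than (2). For column sufficient $M$ and an integer $k\ge0$, let $\hat\kappa^\diamond_k(M)$ be the infimum of the $\kappa\ge0$ for which there are gauges satisfying
$$\mathcal I^+(x)=\{i\}\ \Longrightarrow\ \big|\{j\in\mathcal I^-(x):\Psi_j(x)>(1+4\kappa)\Psi_i(x)\}\big|\le k \tag{3}$$
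for all $x$ and $i$. For other matrices, set $\hat\kappa^\diamond_k(M)=\infty$. The exceptional indices may depend on $x$. Clearly $\hat\kappa^\diamond\ge\hat\kappa^\diamond_0\ge\hat\kappa^\diamond_1\ge\cdots$.

**Theorem 1.5.** *Given also $k\ge0$, the guarantees of Theorem 1.3 can be achieved in time $(k+1)^{2k}\,\mathrm{poly}(L)\sqrt{1+\hat\kappa^\diamond_k(M)}$, where the polynomial does not depend on $k$.*

**Organization.** Section 2 collects the tools. Section 3 proves Theorem 1.2, and Section 4 compares linear and nonlinear rescalings. Section 5 constructs the homotopy, which Section 6 uses to prove Theorems 1.3 and 1.5. Section 7 discusses limitations.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. Absolute values and inequalities of vectors and matrices are entrywise. We use $\|A\|_\infty$ for the largest absolute row sum and $\rho(A)$ for the spectral radius.

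**Sufficient matrices.** A matrix is a $\mathcal P$-matrix if and only if $\mathcal I^+(x)\neq\emptyset$ for all $x\ne0$ [4, Theorem 3.3.4]. If $M$ is sufficient and $\{x\ge0:Mx+q\ge0\}$ is nonempty, then (LCP) has a solution [5].

If $M$ is column sufficient and $\Sigma$ is positive diagonal, then $M+\Sigma$ is nonsingular. Indeed, a nonzero kernel vector would have $\mathcal I^+=\emptyset\ne\mathcal I^-$.

**Elementary vectors.** A nonzero vector of a subspace $W$ is *elementary* if its support is inclusionwise minimal. Every $z\in W$ is a sum of elementary vectors that *conform* to $z$, meaning that each of their nonzero entries has the sign of the corresponding entry of $z$ [15].

The *circuit imbalance* of $W$ is the largest absolute ratio of two nonzero entries of an elementary vector; see [6]. For $W=\{(x,Mx)\}$, Cramer's rule expresses each such ratio as a ratio of two minors of $M$, where the empty minor is $1$. Hence $\chi(M)\le2^{O(L)}$ for rational $M$, and $\chi(M)\le\Delta$ in the integral case mentioned above.

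**The sign-real spectral radius.** Let $\rho_0^S(A)$ be the largest absolute value of a real eigenvalue of $SA$, over all diagonal $S$ with diagonal entries $\pm1$.

**Theorem 2.1** (Rump [16]; see also [14, Theorem 2.10]). *Let $\zeta(A)$ be the maximum of $|A_{i_1i_2}A_{i_2i_3}\cdots A_{i_ri_1}|^{1/r}$ over all $r\ge1$ and distinct $i_1,\dots,i_r$. Then $\zeta(A)\le(3+2\sqrt2)\rho_0^S(A)$.*

Since $\rho(|A|)\le n\zeta(A)$, this gives $\rho(|A|)\le6n\,\rho_0^S(A)$.

**Piecewise linear equations.** Put $\beta=1+1/(24n)$. A function $\mathbb R\to\mathbb R$ is *admissible* if it is continuous and has finitely many linear pieces, all of negative slope. It is *nearly affine* if, in addition, the ratio of any two of its slopes is at most $\beta^2$. For admissible $g_1,\dots,g_n$, consider the system
$$(Mx+q)_j=g_j(x_j)\qquad\forall j\in[n]. \tag{4}$$

**Lemma 2.2.** *If $M$ is column sufficient, then (4) has a unique solution.*

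*Proof.* Let $F(x)=Mx+q-g(x)$. Then $F(x)-F(y)=(M+\Sigma)(x-y)$, where $\Sigma$ lies in a fixed compact set of positive diagonal matrices. Hence $\|F(x)-F(y)\|\ge c\|x-y\|$ for some $c>0$. So $F$ is injective and has closed image. By invariance of domain the image is also open, and $F$ is a bijection. ∎

**Lemma 2.3.** *Let $M$ be column sufficient and let all data be rational. Suppose that $g_j$ is nearly affine for $j\notin R$, and has at most $b$ pieces for $j\in R$. Then (4) can be solved exactly in time $(1+\log_2b)^{|R|}$ times a polynomial in its encoding length.*

*Proof.* First let $R=\emptyset$. Choose rational $\sigma_j$ such that the slopes of $g_j$ lie in $[-\beta\sigma_j,-\sigma_j/\beta]$. Put $\Sigma=\operatorname{diag}(\sigma)$ and $K=(M+\Sigma)^{-1}\Sigma$.

As in [14, Lemma 2.8], we have $\rho_0^S(K)\le1$. Indeed, suppose $SKv=\theta v$ with $v\neq0$ and real $|\theta|>1$. Then $Kv$ is a nonzero kernel vector of $M+\Sigma(I-S/\theta)$, which is impossible.

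The solution $x^*$ is a fixed point of
$$T(x)=(M+\Sigma)^{-1}\big(g(x)+\Sigma x-q\big).$$
We have $|T(x)-T(y)|\le G|x-y|$ for $G=(\beta-1)|K|$, and Theorem 2.1 gives $\rho(G)\le1/4$. Therefore
$$|T^t(0)-x^*|\le G^t|x^*|\le2^{-t}(I-2G)^{-1}|x^*|.$$
The vector $x^*$ solves a nonsingular linear system given by one piece of each $g_j$. So it has polynomial encoding length, as does $(I-2G)^{-1}$. After polynomially many iterations, continued fractions recover $x^*$ exactly [8]. The coefficients of all affine pieces of $T$ have a common denominator of polynomial length, so the iterates also have polynomial length.

Now let $j\in R$. Take a piece $[t^-,t^+]$ of $g_j$, replace $g_j$ by the affine extension of this piece, and solve recursively to obtain $y$. If $y_j\in[t^-,t^+]$, then $y=x^*$.

If $y_j>t^+$, then $x^*_j>t^+$. Otherwise $y-x^*$ would have a negative product at $j$ and nonpositive products elsewhere, contradicting column sufficiency. The case $y_j<t^-$ is symmetric. Binary search over the pieces thus needs at most $1+\log_2b$ recursive calls. ∎

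## 3 Bounding the gauge handicap

*Proof of Theorem 1.2.* Gauges are positive, so (2) implies column sufficiency.

Conversely, let $M$ be column sufficient, and take $\psi_i(a,b)=\min\{a,b\}^2$ for all $i$. Fix $x$, and put $z=(x,Mx)$ and $\mu_i=\min\{|x_i|,|(Mx)_i|\}$. For each $i\in\mathcal I^+(x)$, mark one of the two entries $x_i,(Mx)_i$ of $z$ that has absolute value $\mu_i$.

Decompose $z$ into conforming elementary vectors. Let $z'=(x',Mx')$ be the sum of those that vanish on all marked entries. Each remaining term has $\ell_\infty$-norm at most $\chi(M)$ times the $\ell_1$-norm of its marked part. By conformity,
$$\|z-z'\|_\infty\le\chi(M)\sum_{i\in\mathcal I^+(x)}\mu_i .$$

The vector $z'$ conforms to $z$ and vanishes on the marked entries, so $\mathcal I^+(x')=\emptyset$. By column sufficiency, one of $x'_j$ and $(Mx')_j$ is zero for every $j$. Hence $\mu_j\le\|z-z'\|_\infty$ for all $j$. The Cauchy–Schwarz inequality now gives
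$$\sum_{j\in\mathcal I^-(x)}\mu_j^2\le|\mathcal I^-(x)|\,|\mathcal I^+(x)|\,\chi(M)^2\sum_{i\in\mathcal I^+(x)}\mu_i^2\le\frac{n^2\chi(M)^2}{4}\sum_{i\in\mathcal I^+(x)}\mu_i^2 .$$
Thus (2) holds with $\kappa=n^2\chi(M)^2/16$. ∎

## 4 Linear versus nonlinear rescalings

*Proof of Proposition 1.4.* Write a nonzero $x$ as $(I-Q)u$, so that $Mx=(I-P)u$. Choose $i$ with $|u_i|=\|u\|_\infty$. Both $x_i$ and $(Mx)_i$ have the sign of $u_i$. Hence $i\in\mathcal I^+(x)$, and $M$ is a $\mathcal P$-matrix. Moreover, $|x_j|\le\frac32\|u\|_\infty\le3|x_i|$ for all $j$. The gauge $a^2$ in every coordinate therefore gives $1+4\hat\kappa^\diamond(M)\le9n$.

For the second part, set
$$P_{12}=P_{21}=P_{34}=P_{43}=\gamma,\qquad Q_{13}=Q_{31}=\tfrac12,$$
with all other entries zero. For $u=(1,\gamma,\frac14,0,\dots,0)$ we obtain
$$x=(\tfrac78,\gamma,-\tfrac14,0,0,\dots,0),\qquad Mx=(1-\gamma^2,0,\tfrac14,-\tfrac\gamma4,0,\dots,0).$$
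The only nonzero products are $\frac78(1-\gamma^2)$ at index $1$ and $-\frac1{16}$ at index $3$. If $D_{33}\ge D_{11}$, then
$$1+4\hat\kappa(DM)\ge\frac1{14(1-\gamma^2)}\ge\frac1{28(1-\gamma)}.$$
The permutation $(1\,3)(2\,4)$ preserves $M$, so the same bound holds if $D_{11}\ge D_{33}$. ∎

Matrices of this form arise from discounted games [10], for which specialized algorithms exist; see e.g. [17]. We use them only to separate the two parameters.

Ma, Végh and Vladu [14, Theorem 1.1] show that $\sup_D\|(I+DMD)^{-1}\|_2=\Theta(\sqrt{1+\hat\kappa(M)})$ for sufficient $M$, where $D$ ranges over positive diagonal matrices. By the next statement, our running time on $\mathcal P$-matrices is also at most linear in each of the two one-sided versions of this norm.

**Proposition 4.1.** *For every $\mathcal P$-matrix $M$,*
$$\sqrt{1+4\hat\kappa^\diamond(M)}\le\min\Big\{\sup_D\|(I+DM)^{-1}\|_2,\ 1+\sup_D\|(I+MD)^{-1}\|_2\Big\}.$$

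*Proof.* Let $\omega\ge1$ be the first supremum. We show that $\|x\|_2^2\le\omega^2\sum_{i\in\mathcal I^+(x)}x_i^2$ for all $x$. This gives the first bound, with the gauge $a^2$.

Let $J=\{i:(Mx)_i=0\ne x_i\}$. Replacing $x_J$ by $x_J-\varepsilon M_{JJ}^{-1}x_J$ for small $\varepsilon>0$ moves $J$ into $\mathcal I^-$ and leaves $\mathcal I^+$ unchanged. By continuity we may therefore assume $J=\emptyset$. Put $D_{jj}=-x_j/(Mx)_j$ on $\mathcal I^-(x)$, and let the other diagonal entries tend to zero. Then $(I+DM)x$ tends to the restriction of $x$ to $\mathcal I^+(x)$, which proves the claim.

Swapping the arguments of the gauges shows that $\hat\kappa^\diamond(M)=\hat\kappa^\diamond(M^{-1})$. The second bound follows by applying the first to $M^{-1}$, since $(I+D^{-1}M^{-1})^{-1}=I-(I+MD)^{-1}$. ∎

### 4.1 Example of large gauge handicap

Gauges do not always help. For $\alpha\ge4$, consider the $\mathcal P$-matrix from [7],
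$$M=\begin{pmatrix}1&\alpha&-1\\-1&1&\alpha\\ \alpha&-1&1\end{pmatrix}.$$
Let $x=(\sqrt\alpha,-1,0)$ and $w=(1,\sqrt\alpha+1)$. Then $\mathcal I^+(x)=\{2\}$ and $\mathcal I^-(x)=\{1\}$. The pair $(|x_i|,|(Mx)_i|)$ equals $w$ for $i=2$, and is at least $\frac{\sqrt\alpha}3w$ for $i=1$. So (2) implies $\frac\alpha9\psi_1(w)\le(1+4\kappa)\psi_2(w)$. Multiplying the three cyclic shifts of this inequality gives $1+4\hat\kappa^\diamond(M)\ge\alpha/9$.

The exceptions in (3) absorb obstructions of this kind. For instance, a direct sum of any number of column sufficient blocks of order at most $k+1$ has $\hat\kappa^\diamond_k=0$, because $\mathcal I^+(x)=\{i\}$ confines $\mathcal I^-(x)$ to the block of $i$.

## 5 A piecewise linear homotopy

**Normalization and parameters.** A solvable LCP has a solution of polynomial encoding length. After dividing $q$ by a suitable number $2^{\mathrm{poly}(L)}$, we may assume that (LCP), if solvable, has a solution with $x\in[0,1)^n$. Put $C=\|M\|_\infty+\|q\|_\infty$.

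A *pattern* is a linear system in $x$, with $s$ standing for $Mx+q$, that imposes on each $j$ one of the conditions
$$(x_j=0,\ s_j\ge0),\qquad(0\le x_j\le1,\ s_j=0),\qquad(x_j=1,\ s_j\le0). \tag{5}$$
The least possible maximum violation of a pattern is the value of a linear program of polynomial size. We can thus fix $\delta=2^{-\mathrm{poly}(L)}\le1$ such that a pattern is feasible whenever some point violates each of its constraints by less than $\delta$.

Choose, in this order, the smallest positive integers $H,m,h$ with
$$(2C+4)2^{-H}<\delta,\qquad\beta^{m+1}\ge2^{2H},\qquad m2^{2-h}\le2^{-2H}.$$
All three are polynomial in $L$. Define $\lambda_p=2^H\beta^{-p}$ for $p=0,\dots,m+1$. Then $\lambda_0>2C$ and $\lambda_{m+1}\le2^{-H}$.

**The curves.** For a vector of *lengths* $a\in\mathbb R^m_{>0}$, let
$$c_p(a)=\sum_{\ell=1}^m\min\{\lambda_p,\lambda_\ell\}a_\ell,\qquad\phi_a(t)=\max_{0\le p\le m+1}\big(c_p(a)-\lambda_pt\big).$$
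Lines $p$ and $p+1$ meet at $t=a_1+\dots+a_p$. Thus $\phi_a$ has consecutive pieces $J_0,\dots,J_{m+1}$, with slope $-\lambda_p$ on $J_p$. The pieces $J_0=(-\infty,0]$ and $J_{m+1}$ are unbounded, and $J_\ell$ has length $a_\ell$ for $\ell\in[m]$.

The function
$$f_a(t)=\phi_a(t)-\phi_a(1-t)$$
is admissible, has at most $2m+3$ pieces, and satisfies $f_a(1-t)=-f_a(t)$. Each coordinate has its own lengths. For $\mathbf a=(a^1,\dots,a^n)$, let $S(\mathbf a)$ be the system
$$(Mx+q)_j=f_{a^j}(x_j)\qquad\forall j\in[n].$$

**Lemma 5.1.**

(a) *Every solution of $S(\mathbf a)$ lies in $(-1,2)^n$.*

(b) *If $M$ is column sufficient and all lengths equal $4$, then $S(\mathbf a)$ can be solved in polynomial time.*

(c) *If all lengths equal $2^{2-h}$, then a solution of $S(\mathbf a)$ yields, in polynomial time, a point $\bar x$ satisfying some pattern. If $M$ is column sufficient and (LCP) is solvable, then $(\bar x,M\bar x+q)$ solves (LCP).*

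*Proof.* (a) Suppose $r=\max_j|x_j-\frac12|\ge\frac32$, attained at $j$. By the symmetry of $f_{a^j}$,
$$|f_{a^j}(x_j)|\ge\phi_{a^j}(\tfrac12-r)-\phi_{a^j}(0)=\lambda_0(r-\tfrac12).$$
On the other hand, $|(Mx+q)_j|\le C(r+\frac12)\le2C(r-\frac12)$. This contradicts $\lambda_0>2C$.

(b) On $[-1,2]$, the slopes of $f_{a^j}$ are $-2\lambda_1$ and $-(\lambda_0+\lambda_1)$. Continue this part with slope $-2\lambda_1$ on both sides. The resulting functions are nearly affine. By (a) and Lemma 2.2 the solution is unchanged, so Lemma 2.3 applies with $R=\emptyset$.

(c) Here $0\le c_p(a^j)\le2^{-H}$ for all $p$. Hence $|\phi_{a^j}(t)-2^H\max\{-t,0\}|\le2^{1-H}$ on $(-1,2)$. For the solution $x$ and $s=Mx+q$, we obtain
$$\big|s_j-2^H\big(\max\{-x_j,0\}-\max\{x_j-1,0\}\big)\big|\le2^{2-H},\qquad|s_j|\le2C.$$
Choose the first, second or third condition in (5) according as $x_j<0$, $x_j\in[0,1]$ or $x_j>1$. Then $x$ violates this pattern by at most $(2C+4)2^{-H}<\delta$. So the pattern is feasible, and linear programming finds a point $\bar x$ in it. Let $\bar s=M\bar x+q$.

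Let $(x^*,s^*)$ solve (LCP) with $x^*\in[0,1)^n$. Each condition in (5) gives $(\bar x_j-x^*_j)(\bar s_j-s^*_j)\le0$, and the inequality is strict if $\bar s_j<0$. Column sufficiency forces $\bar s\ge0$. By (5), $(\bar x,\bar s)$ then solves (LCP). ∎

The next lemma bounds the two factors of a positive product separately.

**Lemma 5.2.** *Let $a'$ be obtained from $a$ by decreasing $a_\ell$ by $\eta\in(0,a_\ell)$. If $(t'-t)\big(f_{a'}(t')-f_a(t)\big)>0$, then*
$$|t'-t|\le\eta\qquad\text{and}\qquad|f_{a'}(t')-f_a(t)|\le\lambda_\ell\eta.$$

*Proof.* Each $c_p$ decreases by $\min\{\lambda_p,\lambda_\ell\}\eta$. Therefore, for all $\xi\in\mathbb R$,
$$\max\{\phi_a(\xi+\eta),\ \phi_a(\xi)-\lambda_\ell\eta\}\le\phi_{a'}(\xi)\le\phi_a(\xi). \tag{6}$$
By the symmetry $t\mapsto1-t$, we may assume $t'<t$. Then $\phi_{a'}(1-t')\le\phi_a(1-t)$, and so
$$0<f_a(t)-f_{a'}(t')\le\phi_a(t)-\phi_{a'}(t').$$
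By (6), the last expression is at most $\phi_a(t)-\phi_a(t')+\lambda_\ell\eta\le\lambda_\ell\eta$. Its positivity and (6) also give $\phi_a(t)>\phi_a(t'+\eta)$, so $t<t'+\eta$. ∎

### 5.1 One step of the homotopy

In this subsection $M$ is column sufficient and $k\ge0$ is fixed. Let $x$ solve $S(\mathbf a)$, and let $\mathbf a'$ arise by decreasing $a^i_\ell$ by $\eta\in(0,a^i_\ell)$. We want to compute the solution $y^*$ of $S(\mathbf a')$.

For $j\ne i$, choose pieces $J_p\ni x_j$ and $J_{p'}\ni1-x_j$ of $\phi_{a^j}$. The *window* of $j$ is the interval
$$W_j=\{t:\ t\in J_{p-1}\cup J_p\cup J_{p+1},\ \ 1-t\in J_{p'-1}\cup J_{p'}\cup J_{p'+1}\},$$
where $J_{-1}=J_{m+2}=\emptyset$. It contains $x_j$ in its interior. Let $\tilde f_j$ agree with $f_{a^j}$ on $W_j$ and continue with slope $-(\lambda_p+\lambda_{p'})$ outside. Then $\tilde f_j$ is nearly affine.

As $t$ moves from $x_j$ to a finite endpoint $w$ of $W_j$, either $t$ or $1-t$ traverses an entire bounded piece $J_{\ell'}$. Both $\phi_{a^j}(t)$ and $-\phi_{a^j}(1-t)$ are decreasing, so
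$$|w-x_j|\ge a^j_{\ell'},\qquad|f_{a^j}(w)-f_{a^j}(x_j)|\ge\lambda_{\ell'}a^j_{\ell'}. \tag{7}$$

For $R\subseteq[n]$ with $i\in R$, let $y^R$ solve the system obtained from $S(\mathbf a')$ by using $\tilde f_j$ for all $j\notin R$. Thus $y^*=y^{[n]}$. Let $E(y)$ be the set of $j\ne i$ such that $y_j\notin W_j$ and the endpoint of $W_j$ between $x_j$ and $y_j$ lies in $(-1,2)$.

**Procedure Step.** Start with $R=\{i\}$ and proceed recursively.

- Compute $y^R$ by Lemma 2.3. If it solves $S(\mathbf a')$, return it and stop.
- Otherwise, if $|R|\le k$ and $|E(y^R)|\le k$, recurse on $R\cup\{j\}$ for each $j\in E(y^R)\setminus R$.

If no branch returns a solution, Step *fails*. For $k=0$, the procedure only computes and checks $y^{\{i\}}$. The branching rests on a violator argument in the style of Clarkson [3].

**Lemma 5.3.** *Step takes time $(k+1)^{2k}$ times a polynomial in $L$ and the encoding lengths of $\mathbf a,\mathbf a'$. If it fails, then $|E(y^R)|>k$ for some $R\ni i$.*

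*Proof.* At most $\sum_{d=0}^kk^d\le(k+1)^k$ sets are visited, each of size at most $k+1$. For $b=2m+3$ we have
$$(1+\log_2b)^{k+1}\le(k+1)!\,\exp(1+\log_2b)\le3(k+1)^kb^2.$$
The time bound now follows from Lemma 2.3.

We claim that if $y^R\ne y^*$, then some $j\notin R$ lies in $E(y^R)\cap E(y^*)$. Let $z=y^R-y^*$. Suppose first that, for some $j\notin R$, both $y^R_j$ and $y^*_j$ lie outside $W_j$ on the same side. The corresponding endpoint is between $x_j$ and $y_j^*$, so it lies in $(-1,2)$ by Lemma 5.1(a). This $j$ is as claimed.

Otherwise, for every $j$, the points $(y^R_j,(My^R+q)_j)$ and $(y^*_j,(My^*+q)_j)$ lie on the graph of one strictly decreasing function. This is immediate for $j\in R$. For $j\notin R$, take $f_{a^j}$, or $\tilde f_j$, or one of the two on each side of $x_j$. Hence $z_j(Mz)_j<0$ whenever $z_j\ne0$. Column sufficiency gives $z=0$, which proves the claim.

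Now assume $|E(y^R)|\le k$ for all $R\ni i$, including $R=[n]$. Consider a visited set $R$ with $R\setminus\{i\}\subseteq E(y^*)$ and $y^R\ne y^*$. By the claim, $|R|\le k$, and the procedure recurses on a larger set with the same inclusion. Starting from $\{i\}$, it therefore reaches $y^*$. ∎

**Lemma 5.4.** *Suppose the gauges $\psi_1,\dots,\psi_n$ satisfy (3) with $\kappa$. If Step fails, then there are $j\ne i$ and $\ell'\in[m]$ with $a^j_{\ell'}<3$ and*
$$\psi_j\big(a^j_{\ell'},\lambda_{\ell'}a^j_{\ell'}\big)\le(1+4\kappa)\,\psi_i(\eta,\lambda_\ell\eta).$$

*Proof.* Take $R$ from Lemma 5.3, and let $z=y^R-x$. For $j\neq i$, the points $(x_j,(Mx+q)_j)$ and $(y^R_j,(My^R+q)_j)$ lie on the graph of one strictly decreasing function, which agrees with $f_{a^j}$ on $W_j$. Hence $z_j(Mz)_j\le0$, with strict inequality on the nonempty set $E(y^R)$.

By column sufficiency, $\mathcal I^+(z)=\{i\}$. Lemma 5.2 and the monotonicity of $\psi_i$ give
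$$\Psi_i(z)\le\psi_i(\eta,\lambda_\ell\eta).$$

Since $|E(y^R)|>k$, condition (3) provides $j\in E(y^R)$ with $\Psi_j(z)\le(1+4\kappa)\Psi_i(z)$. Let $w\in(-1,2)$ be the endpoint of $W_j$ between $x_j$ and $y^R_j$, and take $\ell'$ from (7). Then $a^j_{\ell'}\le|w-x_j|<3$. Moreover, $|z_j|\ge a^j_{\ell'}$ and $|(Mz)_j|\ge\lambda_{\ell'}a^j_{\ell'}$. The monotonicity of $\psi_j$ completes the proof. ∎

## 6 An LCP algorithm with gauge handicap dependence

By Lemma 5.1, it suffices to reduce all lengths from $4$ to $2^{2-h}$ while maintaining a solution of $S(\mathbf a)$. Put $\alpha_u=2^{2-u}$. The *event* $e=(i,\ell,u)$, for $i\in[n]$, $\ell\in[m]$ and $0\le u<h$, halves $a^i_\ell$ from $\alpha_u$ to $\alpha_{u+1}$. There are $N=nmh$ events. The algorithm keeps an integer *rank* $r(e)$ for each event and executes higher ranks first.

**Algorithm 1.**

1. If $\{x\ge0:Mx+q\ge0\}$ is empty, return a Farkas certificate.
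2. Compute the solution $x^0$ for all lengths equal to $4$.
3. For $\tau=1,2,4,\dots,2^n$, run the following *phase*. Set all ranks to $0$. While all ranks are below $N$, make a *pass*:
   - **(a)** Reset all lengths to $4$, and set $x=x^0$. Sort the events by nonincreasing rank, breaking ties by increasing $u$ and then arbitrarily.
   - **(b)** Execute the events in this order. Event $e=(i,\ell,u)$ consists of $\tau$ calls to Step. Each call decreases $a^i_\ell$ by $\eta=\alpha_u/(2\tau)$ and updates $x$.
   - **(c)** If a call fails during $e=(i,\ell,u)$, put $\bar r=r(e)+1$. For every $e'=(i,\ell,u')$ with $u'\le u$, replace $r(e')$ by $\max\{r(e'),\bar r\}$. End the pass.
   - **(d)** If all events are completed, compute $\bar x$ by Lemma 5.1(c). If it solves (LCP), return it after undoing the scaling of $q$. Otherwise return "$M\notin\mathcal P_*$".
4. Test all $2^n$ complementary supports by linear programming. Return a solution if one exists, and "$M\notin\mathcal P_*$" otherwise.

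The update in (c) keeps $r(i,\ell,u)$ nonincreasing in $u$. Hence the halvings of each length occur in their natural order.

The subroutines of Lemmas 2.3 and 5.1(b) are run within their time bounds, and their outputs are checked. If one of them does not produce a solution of its system, then $M$ is not column sufficient, and we return "$M\notin\mathcal P_*$".

**Lemma 6.1.** *Each phase has at most $N^2$ passes. If $\tau^2>1+4\hat\kappa^\diamond_k(M)$, then the phase reaches (d).*

*Proof.* Every failed pass increases the sum of the ranks, and this sum is at most $N(N-1)$ at the start of a pass. This proves the first part.

For the second part, choose $\kappa$ with $1+4\kappa<\tau^2$ and gauges satisfying (3). For $e=(i,\ell,u)$, define
$$v(e)=\psi_i(\alpha_u,\lambda_\ell\alpha_u),\qquad r^*(e)=|\{e':v(e')<v(e)\}|\le N-1.$$
We show that $r\le r^*$ throughout the phase. This holds initially.

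Suppose Step fails during $e=(i,\ell,u)$, and take $j,\ell'$ from Lemma 5.4. Since $j\ne i$ and $a^j_{\ell'}<3$, this length results from an event $e'=(j,\ell',u')$ completed earlier in the pass. Thus $\alpha_{u'}=2a^j_{\ell'}$ and $r(e')\ge r(e)$. By homogeneity,
$$v(e')=4\,\psi_j\big(a^j_{\ell'},\lambda_{\ell'}a^j_{\ell'}\big)\le4(1+4\kappa)\,\psi_i(\eta,\lambda_\ell\eta)=\frac{1+4\kappa}{\tau^2}\,v(e)<v(e).$$
Consequently,
$$r(e)+1\le r(e')+1\le r^*(e')+1\le r^*(e).$$
Every event updated in (c) has value at least $v(e)$, so its $r^*$ is at least $r^*(e)$. The update therefore preserves $r\le r^*$.

It follows that no rank reaches $N$. As the number of passes is finite, some pass completes all events. ∎

*Proof of Theorems 1.3 and 1.5.* Theorem 1.3 follows from the case $k=0$ of Theorem 1.5, because $\hat\kappa^\diamond_0\le\hat\kappa^\diamond$. We prove the latter theorem.

*Correctness.* Every returned solution or Farkas certificate is verified directly. Suppose $M$ is column sufficient and (LCP) is solvable. Then all subroutine checks succeed, and both (d), by Lemma 5.1(c), and line 4 return a solution.

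If $M$ is sufficient and the algorithm passes line 1, then (LCP) is solvable. Hence the answer "$M\notin\mathcal P_*$" is never given for a sufficient matrix.

*Running time.* All lengths are dyadic rationals with $O(h+n)$ bits. The coefficients of each system we solve are determined by $M$, $q$, the slopes, the current lengths and a choice of pieces. Encoding lengths therefore do not accumulate between steps. By Lemma 5.3, each call to Step takes time $(k+1)^{2k}\mathrm{poly}(L)$.

A phase makes at most $N^3\tau$ such calls, so the algorithm always terminates. Put $B=\sqrt{1+4\hat\kappa^\diamond_k(M)}$. By Lemma 6.1, every phase that is started has $\tau\le2B$. The total number of calls is thus at most $4N^3B$.

Line 4 is reached only if the phase with $\tau=2^n$ is unsuccessful. In that case $2^n\le B$, so line 4 also fits within the claimed bound. ∎

## 7 Concluding remarks

The optimized handicap number in the bounds of [7, 14] can be replaced by the gauge handicap, which may be exponentially smaller and is finite on a larger class of matrices.

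The improvement is in the parameter: the exponent $1/2$ is that of [14], and our polynomial factor is much larger than that of their interior point method. Section 4.1 shows that the gauge handicap can itself be exponential in $L$, so polynomial solvability of all sufficient LCPs remains open. It would be interesting to obtain the same dependence on $\hat\kappa^\diamond(M)$ with an iteration count close to that of standard interior point methods.
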